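# Nonconvergence of the p-version in the identification of matrix parameters in elliptic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Deckelnick and Hinze proved that linear finite element approximations of the $L^2$-regularized least squares problem for a diffusion matrix converge strongly, along subsequences, to minimizers of the continuous problem. We determine how far this extends to tensor product elements of degree $p$ on uniform meshes of a cube, with an $L^2$ data misfit. Among convergent Galerkin schemes of this kind, it holds for all data if and only if the mesh size tends to zero. On a fixed mesh it fails as $p\to\infty$, for every small regularization parameter $\gamma$ and for exact data that determine the matrix uniquely. In one dimension this happens for every coefficient that stays away from the admissible bounds and every $L^2$ source that is nonzero almost everywhere. For an example with the identity matrix and polynomial states, the method on a single element recovers the matrix if and only if $p\to\infty$ and $\gamma p^2\to0$. In one dimension the squared error in this example has the exact order $\min\{1,p^{-1}+p\sqrt\gamma\}$.

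**Mathematics Subject Classification (2020):** 65N21, 65N30, 65N35, 49J20, 35B27

**Keywords:** Parameter identification, H-convergence, variational discretization, $p$-version, lower bounds.

## 1 Introduction

This paper concerns high order discretizations of the inverse problem of recovering the matrix $A$ in
$$-\operatorname{div}(A\nabla y)=g\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega \tag{1.1}$$
from interior measurements. Throughout, $\Omega=(-1,1)^n$ and $0<a<1<b$. The set $\mathcal M$ consists of the measurable symmetric matrix fields with eigenvalues in $[a,b]$, and $T(A,g)\in H^1_0(\Omega)$ is the weak solution of (1.1). Given data $(z^{(i)},f^{(i)})\in L^2(\Omega)\times H^{-1}(\Omega)$ and $\gamma>0$, we study
$$(P)\qquad \min_{A\in\mathcal M}J(A):=\frac12\sum_{i=1}^N\|T(A,f^{(i)})-z^{(i)}\|^2+\frac\gamma2\|A\|^2 .$$
Here $\|\cdot\|$ and $(\cdot,\cdot)$ are the $L^2$ norm and inner product.

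Deckelnick and Hinze [3, Theorem 3.4] replace $T$ by its linear finite element approximation. They show that discrete minimizers have subsequences converging in $L^2$ to solutions of $(P)$. One might expect that any convergent Galerkin method for (1.1) would do as well. For tensor product elements this is true as long as the mesh size tends to zero, whatever the degrees (Theorem 3.2).

Our main result, Theorem 3.5, shows that it is false on every fixed mesh. For a class of exact, uniquely identifying data and every small $\gamma$, no weak accumulation point of the discrete minimizers solves $(P)$ as the degree $p$ tends to infinity. The minimal values do not converge to $\min J$ either. For $n=1$ the class contains every coefficient that stays away from $a$ and $b$, with every $L^2$ source that is nonzero a.e.

In Section 4 we quantify the failure on a single element, in an example without noise in which the forward problem is solved exactly. For $n=1$ the example is $f=2$, $z=1-x^2$, with true coefficient $1$. Every discrete minimizer $A_p$ then satisfies
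$$c\min\{1,p^{-1}+p\sqrt\gamma\}\le\|A_p-1\|^2\le C\min\{1,p^{-1}+p\sqrt\gamma\}\qquad(p\ge4,\ \gamma>0). \tag{1.2}$$
For small $\gamma$ the error thus falls to the order $\gamma^{1/8}$ at $p\approx\gamma^{-1/4}$, and is of order one for all $p\ge\gamma^{-1/2}$. In every dimension the example shows that the hypothesis $\gamma p^2\to0$, under which we recover convergence in Theorem 3.8, cannot be weakened. All these results concern global minimizers and the $L^2$ misfit. We make no claim about the $H^1$ misfit, which is also treated in [3].

We turn to earlier work. The analysis in [3] rests on a discrete form of H-convergence [13] that goes back to Eymard and Gallouët [5]. In [4] the same method is shown to converge to the norm-minimal matrix under a coupling of noise level, mesh size and $\gamma$, with rates under a projected source condition. Hinze and Quyen [8] obtain results of this type for a convex energy functional, and Jin and Zhou [9] prove error estimates for a scalar coefficient with an $H^1$ penalty. These identification methods all use linear elements. Seidman [11] showed that least squares projection without a penalty can diverge for exact data. In our examples the penalty is present and fixed.

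The property of finite elements behind [3] is superapproximation [10], also called the discrete commutator property [1]. That spectral spaces lack it is a known obstacle in the theory of suitable weak solutions of the Navier–Stokes equations, see Guermond [6]. We show that in the identification problem the minimizers actually exploit its absence. The mechanism is the failure of weighted estimates for the conjugate function, a subject going back to Helson and Szegő [7]. The weight is $|y'|^{-2}$, which the Dirichlet condition forces to be singular. Limits beyond the class (1.1) are the subject of Waurick's nonlocal H-convergence [14]. Here they are created by the discretization alone.

## 2 Uniqueness of the diffusion matrix

We use two facts from [3, Section 2]. First, the solution set $\mathcal S_\gamma$ of $(P)$ is not empty. Second, every sequence in $\mathcal M$ has a subsequence $(A_k)$ such that $T(A_k,g)\rightharpoonup T(A,g)$ in $H_0^1$ for all $g$ and $A_k\overset{*}{\rightharpoonup}A_0$ in $L^\infty$, where $A,A_0\in\mathcal M$ and $A\le A_0$ a.e. Whenever $A_k\overset{*}{\rightharpoonup}A_0\ge A\ge 0$ we have
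$$\|A_k\|^2=\|A\|^2+\|A_k-A\|^2+2(A,A_k-A),\qquad \lim_{k\to\infty}(A,A_k-A)\ge0. \tag{2.1}$$

Our data are built as follows. Let $\alpha\in L^\infty(-1,1)$ satisfy $a<\operatorname{ess\,inf}\alpha\le\operatorname{ess\,sup}\alpha<b$, and let $f_0\in L^2(-1,1)$ be nonzero a.e. Let $\eta\in H^1_0(-1,1)$ solve $-(\alpha\eta')'=f_0$ and put $\sigma:=\alpha\eta'\in H^1(-1,1)$.

The derivative of a Sobolev function vanishes a.e. on its zero set, so $\sigma$ and $\eta$ are nonzero a.e. Since $\int\eta'=0$, the function $\sigma$ has a zero $x_0$, and
$$\sigma(x)^2\le\|f_0\|^2|x-x_0|. \tag{2.2}$$

Let $N=n(n+1)/2$ and let $q_1,\dots,q_N$ be the monomials of degree at most two in $x'=(x_2,\dots,x_n)$. Put $\zeta(x')=\prod_{j\ge2}(1-x_j^2)$ and
$$A^\dagger=\operatorname{diag}(\alpha(x_1),1,\dots,1),\qquad z^{(i)}=\eta(x_1)\,\zeta(x')q_i(x'),\qquad f^{(i)}=-\operatorname{div}(A^\dagger\nabla z^{(i)})\in L^2(\Omega). \tag{2.3}$$
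For $n=1$ this is the single measurement $(\eta,f_0)$ for the coefficient $\alpha$. For $n=2$, $\alpha=1+x_1^2$ and $\eta=1-x_1^2$, it gives the matrix and the state $y$ of the test problem in [3, Section 4], together with the states $x_2y$ and $x_2^2y$.

**Lemma 2.1.** *For the data (2.3), $A^\dagger$ is the only $A\in\mathcal M$ with $T(A,f^{(i)})=z^{(i)}$ for all $i$.*

*Proof.* Let $B=A-A^\dagger$ and $w=\eta\zeta$, which is Lipschitz continuous. Then $\operatorname{div}(B\nabla(qw))=0$ for each $q=q_i$. For $v\in C_0^\infty(\Omega)$, test this equation with $wv$, test the equation for $q=1$ with $qwv$, and subtract. The symmetry of $B$ gives $\operatorname{div}(w^2B\nabla q)=0$.

The choice $q=x_j$ yields $\operatorname{div}(w^2Be_j)=0$ for $j\ge2$. The choice $q=x_jx_k$ then yields $w^2B_{jk}=0$, so that $B_{jk}=0$ for $j,k\ge2$. Hence $w^2B_{1j}$ is independent of $x_1$ for $j\ge2$. It vanishes because $w\to0$ as $x_1\to1$.

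Finally $B_{11}\partial_1w$ is independent of $x_1$, and it vanishes by (2.2). As $\partial_1w\ne0$ a.e., we obtain $B=0$. ∎

**Corollary 2.2.** *For the data (2.3), $\sup_{A\in\mathcal S_\gamma}\|A-A^\dagger\|\to0$ as $\gamma\to0$.*

*Proof.* Let $\gamma_k\to0$ and $A_k\in\mathcal S_{\gamma_k}$. Comparison with $A^\dagger$ gives $\|A_k\|\le\|A^\dagger\|$ and $T(A_k,f^{(i)})\to z^{(i)}$ in $L^2$. By Lemma 2.1 the H-limit of any H-convergent subsequence is $A^\dagger$. The assertion now follows from (2.1). ∎

## 3 Finite element discretization

For $1/h\in\mathbb N$ we divide $\Omega$ into congruent cubes of side $2h$. Let $X_{h,p}\subset H_0^1(\Omega)$ consist of the functions that have degree at most $p$ in each variable on each cube. The Galerkin solution of (1.1) in $X_{h,p}$ is denoted by $T_{h,p}(A,g)$. Following [3] we consider
$$(P_{h,p})\qquad\min_{A\in\mathcal M}J_{h,p}(A):=\frac12\sum_{i=1}^N\|T_{h,p}(A,f^{(i)})-z^{(i)}\|^2+\frac\gamma2\|A\|^2 .$$
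Solutions exist because the stiffness matrix depends weakly continuously on $A$.

Let $P_k$ be the Legendre polynomials and $L_k=\sqrt{k+1/2}\,P_k$. Let $\Pi_p$ be the orthogonal projection of $L^2(-1,1)$ onto the polynomials of degree less than $p$. We shall use the identity
$$\int_{-1}^1(1-x^2)|v'|^2\,dx=\sum_kk(k+1)(v,L_k)^2,\qquad v\in H^1(-1,1), \tag{3.1}$$
and Laplace's formula [12, Theorem 8.21.2], which says that locally uniformly in $\theta\in(0,\pi)$
$$\sqrt{\sin\theta}\,L_k(\cos\theta)=\sqrt{2/\pi}\,\cos\big((k+\tfrac12)\theta-\tfrac\pi4\big)+O(k^{-1}). \tag{3.2}$$

We begin with the case $h\to0$, for which superapproximation is needed uniformly in $p$.

**Lemma 3.1.** *For $\varphi\in C_0^\infty(\Omega)$ there is a constant $C$, independent of $h$ and $p\ge1$, such that $\inf_{w\in X_{h,p}}\|\nabla(\varphi v-w)\|\le Ch\|\nabla v\|$ for all $v\in X_{h,p}$.*

*Proof.* For $u=\sum_{k\le p+1}c_kP_k$ put $\mathcal Iu=u-c_{p+1}(P_{p+1}-P_{p-1})$. This is a projection onto the polynomials of degree at most $p$ which preserves $u(\pm1)$. It satisfies $\|u-\mathcal Iu\|^2\le6\|u\|^2$. Since $(P_{p+1}-P_{p-1})'=(2p+1)P_p$, it also satisfies $\|(\mathcal Iu)'\|\le\|u'\|$.

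Applying it in each variable on each cube $Q$, we obtain a projection $\mathcal I:X_{h,p+1}\to X_{h,p}$. It acts cube by cube, with $\|\nabla\mathcal Iu\|_{L^2(Q)}\le C\|\nabla u\|_{L^2(Q)}$.

Let $\varphi_h$ be the piecewise multilinear interpolant of $\varphi$, so that $\|\varphi-\varphi_h\|_{W^{1,\infty}}\le Ch$, and take $w=\mathcal I(\varphi_hv)$. Denote by $\varphi_Q,v_Q$ the means of $\varphi_h,v$ over $Q$. On $Q$, the function $\varphi_hv$ differs from $(\varphi_h-\varphi_Q)(v-v_Q)$ by a polynomial that $\mathcal I$ reproduces. Poincaré's inequality gives
$$\|\nabla(\varphi_hv-w)\|_{L^2(Q)}\le C\|\nabla((\varphi_h-\varphi_Q)(v-v_Q))\|_{L^2(Q)}\le Ch\|\nabla v\|_{L^2(Q)}.\qquad∎$$

**Theorem 3.2.** *Fix arbitrary data and $\gamma>0$. Let $h_k\to0$, let $p_k\ge1$ be arbitrary, and let $A_k$ solve $(P_{h_k,p_k})$. Then $\operatorname{dist}_{L^2}(A_k,\mathcal S_\gamma)\to0$.*

*Proof.* Given Lemma 3.1, this is the argument of [3, Section 3], which we include for completeness. Write $X_k,T_k,J_k$ for the discrete objects.

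*Step 1.* Every subsequence has a further subsequence along which $A_k\overset{*}{\rightharpoonup}A_0$ and, for all $g\in H^{-1}$, both $y_k=T_k(A_k,g)$ and $A_k\nabla y_k$ converge weakly. Let $Sg$ be the limit of $y_k$. From
$$\langle g,y_k\rangle\ge2\langle g,v\rangle-b\|\nabla v\|^2\qquad(v\in X_k)$$
we get $\langle g,Sg\rangle\ge b^{-1}\|g\|_{H^{-1}}^2$, so $S$ is invertible. For $y=Sg$ denote the limit of $A_k\nabla y_k$ by $\Lambda y$. Then $-\operatorname{div}\Lambda y=g$.

*Step 2.* Let $\tilde y_k\rightharpoonup\tilde y$ be a second such sequence and let $\varphi\in C_0^\infty(\Omega)$. By Lemma 3.1, $(A_k\nabla y_k,\nabla(\varphi\tilde y_k))\to\langle g,\varphi\tilde y\rangle$. Therefore
$$\int_\Omega\varphi A_k\nabla y_k\cdot\nabla\tilde y_k\,dx\to\int_\Omega\varphi\,\Lambda y\cdot\nabla\tilde y\,dx .$$
By symmetry and weak lower semicontinuity, we have a.e.
$$\Lambda y\cdot\nabla\tilde y=\Lambda\tilde y\cdot\nabla y,\qquad a|\nabla y|^2\le\Lambda y\cdot\nabla y,\qquad|\Lambda y|^2\le b\,\Lambda y\cdot\nabla y .$$

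On $\omega\Subset\Omega$ define $Ae_j=\Lambda y^j$, where $y^j\in H_0^1(\Omega)$ equals $x_j$ on $\omega$. The last inequality gives $|\Lambda y-A\xi|\le b|\nabla y-\xi|$ a.e. in $\omega$ for all $\xi\in\mathbb Q^n$. Hence $\Lambda y=A\nabla y$ for a field $A\in\mathcal M$, and $S=T(A,\cdot)$. Passing to the limit in $\int\varphi A_k\nabla(y_k-y)\cdot\nabla(y_k-y)\ge0$ for $\varphi\ge0$ shows that $A\le A_0$.

*Step 3.* By (2.1), for every $B\in\mathcal M$,
$$J(A)+\frac\gamma2\limsup\|A_k-A\|^2\le\limsup J_k(A_k)\le\lim J_k(B)=J(B).$$
Thus $A\in\mathcal S_\gamma$, and the choice $B=A$ gives $A_k\to A$. ∎

On a fixed mesh we shall construct matrices that fit the data (2.3) asymptotically and have a smaller norm than $A^\dagger$. It suffices to do so in one dimension. For measurable $\beta:(-1,1)\to[a,b]$, let $\eta_\beta$ be the one-dimensional Galerkin solution with coefficient $\beta$, source $f_0$ and parameters $h,p$.

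**Lemma 3.3.** *For the data (2.3) and $p\ge4$, every solution $A$ of $(P_{h,p})$ satisfies*
$$\|A\|^2\le\frac2\gamma\min J_{h,p}\le\|A^\dagger\|^2-2^{n-1}\big(\|\alpha\|^2-\|\beta\|^2\big)+\frac C\gamma\|\eta_\beta-\eta\|^2,\qquad C=C(n,a).$$

*Proof.* Let $B=\operatorname{diag}(\beta(x_1),1,\dots,1)$. The function $\tilde y=\eta_\beta\zeta q_i$ belongs to $X_{h,p}$. For $v\in X_{h,p}$ we use $v(\cdot,x')$ as a test function for $\eta_\beta$ and find
$$(B\nabla\tilde y,\nabla v)-(f^{(i)},v)=\big((\eta_\beta-\eta)\nabla_{x'}(\zeta q_i),\nabla_{x'}v\big).$$
Hence $\|T_{h,p}(B,f^{(i)})-\tilde y\|\le C\|\eta_\beta-\eta\|$. The same bound holds for $\|\tilde y-z^{(i)}\|$. Now use $\min J_{h,p}\le J_{h,p}(B)$. ∎

Let $\mathcal H$ be the real Hilbert space of $2\pi$-periodic $L^2$ functions $F=\sum_kc_ke^{ik\theta}$ with real $c_k$. We write $F=F_-+F_+$, where $F_-$ collects the terms with $k<0$. Then $2F_-=F-c_0-i\tilde F$, where $\tilde F$ is the conjugate function.

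**Lemma 3.4.** *Let $\theta_0\in[0,\pi]$ and let $G\subset(0,\pi)\setminus\{\theta_0\}$ be open and of full measure. Let $\mu$ be measurable and locally bounded on $G$, with $\mu\ge c|\theta-\theta_0|^{-1}$ for some $c>0$. Then there is a smooth $F\in\mathcal H$, whose support in $[0,\pi]$ is a compact subset of $G$, such that*
$$\mathcal Q(F):=\int_0^\pi\mu\,\big(|F|^2+2\operatorname{Re}(F\overline{F_-})\big)\,d\theta<0 .$$

*Proof.* Take $F=u+iv$ with real $u,v\in C_0^\infty(G)$, where $u$ is extended as an even and $v$ as an odd function. If $u_0$ is the mean of $u$, then
$$|F|^2+2\operatorname{Re}(F\overline{F_-})=2u^2+u(\tilde v-u_0)+2v^2-v\tilde u. \tag{3.3}$$
We have
$$\tilde v(\theta_0)=\frac1\pi\int_0^\pi\frac{v(t)\sin t}{\cos t-\cos\theta_0}\,dt ,$$
so we can fix $v$ such that $\tilde v\le-3$ in a neighbourhood $V$ of $\theta_0$.

Let $u\in C_0^\infty(V\cap G)$ with $0\le u\le1$. The first two terms on the right of (3.3) then sum to at most $-u$. Moreover, $\mu$ is bounded on the support of $v$, and $\|\tilde u\|\le\|u\|$. Hence $\mathcal Q(F)\le C-\int_0^\pi\mu u$ with $C$ independent of $u$. This tends to $-\infty$ as $u$ increases to the indicator function of $V\cap G$. ∎

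**Theorem 3.5.** *Consider the data (2.3) and fix $h$. There are $c,\gamma_0>0$ with the following property. For every $\gamma>0$ and every choice of solutions $A_p$ of $(P_{h,p})$,*
$$\limsup_{p\to\infty}\|A_p\|^2\le\|A^\dagger\|^2-c. \tag{3.4}$$
*If $\gamma\le\gamma_0$, then no weak accumulation point of $(A_p)$ solves $(P)$, and*
$$\liminf_{p\to\infty}\operatorname{dist}_{L^2}(A_p,\mathcal S_\gamma)>0,\qquad\limsup_{p\to\infty}\min J_{h,p}\le\min J-c\gamma/4 .$$

*Proof.* We work in a cell of the one-dimensional mesh whose closure contains $x_0$. In Steps 1–3 we identify this cell affinely with $(-1,1)$ and write $x=\cos\theta$, $x_0=\cos\theta_0$. We regard $\alpha$, $\sigma$ and $\xi:=\eta'=\sigma/\alpha$ as even periodic functions of $\theta$.

*Step 1: the projection near the highest degree.* For $F\in\mathcal H$ put
$$(U_pF)(\cos\theta)=(\sin\theta)^{-1/2}\operatorname{Re}\big(e^{i((p+1/2)\theta-\pi/4)}F(\theta)\big),\qquad0<\theta<\pi .$$
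The maps $U_p:\mathcal H\to L^2(-1,1)$ are uniformly bounded.

For fixed $k$, (3.2) shows that $U_pe^{ik\theta}-\sqrt{\pi/2}\,L_{p+k}\to0$ locally uniformly. The convergence also holds in $L^2$: both squared norms tend to $\pi/2$, and the first function has uniformly small mass near $\pm1$. By density,
$$U_pF\rightharpoonup0,\qquad\|\Pi_pU_pF-U_pF_-\|\to0\qquad\text{for all }F\in\mathcal H. \tag{3.5}$$
For bounded real $\psi$, the Riemann–Lebesgue lemma gives
$$\int_{-1}^1\psi\,U_pF_1\,U_pF_2\,dx\to\frac12\int_0^\pi\psi\operatorname{Re}(F_1\overline{F_2})\,d\theta. \tag{3.6}$$

*Step 2: the coefficient.* Take $F$ from Lemma 3.4 with $G=\{\theta\in(0,\pi):\sigma\neq0\}$ and $\mu=\alpha/\xi^2=\alpha^3/\sigma^2$. This is allowed by (2.2).

Let $\ell_k\in\mathbb R$ be the Fourier coefficients of $\log\alpha$, and let $D=\exp(\ell_0/2+\sum_{k\ge1}\ell_ke^{ik\theta})$ be the Szegő function of $\alpha$ [12, Chapter X]. Then $|D|^2=\alpha$, and $D$ and $1/D$ are bounded elements of $\mathcal H$ without negative frequencies. Consequently
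$$R:=-F_-/\overline D\quad\text{and}\quad W:=DF_+$$
satisfy $R=R_-$, $W=W_+$ and $W-\alpha R=DF$.

Put $r_p=U_pR$, $s_p=U_pW$ and $g_p=U_p(DF)=s_p-\alpha r_p$. By (3.5),
$$r_p\rightharpoonup0,\qquad\|r_p-\Pi_pr_p\|\to0,\qquad\|\Pi_ps_p\|\to0. \tag{3.7}$$
On the support of $F$, the functions $g_p$, $r_p$ and $1/\xi$ are bounded uniformly in $p$. We define
$$\beta_p=\alpha+\frac{\varepsilon g_p}{\xi+\varepsilon r_p}$$
on this support and $\beta_p=\alpha$ elsewhere. For small $\varepsilon>0$, independent of $p$, we have $a\le\beta_p\le b$. On the whole cell,
$$\beta_p(\xi+\varepsilon r_p)=\sigma+\varepsilon s_p. \tag{3.8}$$

*Step 3: its norm.* Uniformly in $p$,
$$\beta_p^2-\alpha^2=2\varepsilon\frac{\alpha g_p}\xi+\varepsilon^2\,\frac{g_p^2-2\alpha g_pr_p}{\xi^2}+O(\varepsilon^3).$$
The integral of the first term tends to zero by (3.5). Since $DF\overline R=-F\overline{F_-}$, (3.6) gives
$$\limsup_{p\to\infty}\int_{-1}^1(\beta_p^2-\alpha^2)\,dx\le\frac{\varepsilon^2}2\mathcal Q(F)+C\varepsilon^3 .$$
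We fix $\varepsilon$ so that the right-hand side is negative.

*Step 4: its state.* Return to the original interval, and set $\beta_p=\alpha$ and $r_p=s_p=0$ outside the cell. Then (3.8) holds everywhere. Let $\pi_p$ be the orthogonal projection onto the piecewise polynomials of degree less than $p$ with zero mean over $(-1,1)$. The Galerkin equation reads $\pi_p(\beta_p\eta_{\beta_p}')=\pi_p\sigma$.

Put $u_p=\pi_p(\eta'+\varepsilon r_p)$. By (3.7) we have $u_p-(\eta'+\varepsilon r_p)\to0$ and $\pi_ps_p\to0$ in $L^2$. Hence (3.8) yields
$$a\|\eta_{\beta_p}'-u_p\|\le\|\pi_p(\beta_p(\eta_{\beta_p}'-u_p))\|\to0 .$$
Thus $\eta_{\beta_p}'\rightharpoonup\eta'$, and so $\|\eta_{\beta_p}-\eta\|\to0$.

*Step 5: conclusion.* By Lemma 3.3 there is $c>0$, independent of $\gamma$, with
$$\limsup_{p\to\infty}\frac2\gamma\min J_{h,p}\le\|A^\dagger\|^2-c .$$
This proves (3.4). By Corollary 2.2, for small $\gamma$ all $A\in\mathcal S_\gamma$ satisfy $\frac2\gamma J(A)\ge\|A\|^2\ge\|A^\dagger\|^2-c/2$. The remaining assertions follow from these two bounds and the weak lower semicontinuity of the norm. ∎

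**Corollary 3.6.** *Let $h_k/p_k\to0$. The conclusion of Theorem 3.2 holds for all data and all $\gamma>0$ if and only if $h_k\to0$.*

*Proof.* If $h_k\not\to0$, then along a subsequence $h_k$ is constant and $p_k\to\infty$. Apply Theorem 3.5. The converse is Theorem 3.2. ∎

**Remark 3.7.** The discrete compactness theorem [3, Theorem 3.2] fails on a fixed mesh as well. Let $\gamma\le\gamma_0$ in Theorem 3.5. Suppose that along a subsequence $y_p=T_{h,p}(A_p,g)\rightharpoonup y=T(A,g)$ for some $A\in\mathcal M$ and all $g$, and that $A_p\overset{*}{\rightharpoonup}A_0$. Expanding $(A_p\nabla(y_p-y),\nabla(y_p-y))\ge0$ gives $(A\nabla y,\nabla y)\le(A_0\nabla y,\nabla y)$ for all $y\in H_0^1$. Rapidly oscillating choices of $y$ then give $A\le A_0$. Step 3 of the proof of Theorem 3.2 now contradicts Theorem 3.5.

On a single element, convergence to the true matrix can be recovered by bounding the degree from above in terms of $\gamma$.

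**Theorem 3.8.** *Let $f^{(i)}\in H^{-1}(\Omega)$ be arbitrary. Let $\bar A\in\mathcal M$ have minimal norm among all $A\in\mathcal M$ with $T(A,f^{(i)})=T(\bar A,f^{(i)})$ for all $i$. Let $A_k$ solve $(P_{1,p_k})$ with parameter $\gamma_k$ and measurements $z_k^{(i)}$. If*
$$p_k\to\infty,\qquad\gamma_k^{-1}\sum_i\|z_k^{(i)}-T_{1,p_k}(\bar A,f^{(i)})\|^2\to0,\qquad\gamma_kp_k^2\to0,$$
*then $A_k\to\bar A$ in $L^2$.*

*Proof.* Fix $i$ and let $y_k$ and $\bar y_k$ be the discrete states for $A_k$ and $\bar A$. Comparison with $\bar A$ gives $\limsup\|A_k\|\le\|\bar A\|$ and $\|y_k-\bar y_k\|\le C\sqrt{\gamma_k}$. By (3.1),
$$\big\|(1-x_j^2)^{1/2}\partial_j(y_k-\bar y_k)\big\|\le Cp_k\sqrt{\gamma_k}\to0 .$$
Hence $\nabla y_k\to\nabla y$ in $L^2_{\rm loc}$, where $y=T(\bar A,f^{(i)})$.

If $A_k\overset{*}{\rightharpoonup}A_0$ along a subsequence, then $A_k\nabla y_k\rightharpoonup A_0\nabla y$ in $L^2$, and so $T(A_0,f^{(i)})=y$. The matrices with these states form a convex set, and $\|A_0\|\le\|\bar A\|$. Thus $A_0=\bar A$. The bound on the norms makes the convergence strong. ∎

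## 4 An explicit example

Let $h=1$ and take $\alpha=1$, $f_0=2$, $\eta=1-x^2$ in (2.3). Then $A^\dagger=I$, and $T_{1,p}(I,f^{(i)})=z^{(i)}$ for $p\ge4$. In this section constants depend only on $n,a,b$, and we put
$$\rho:=\min\{1,\ p^{-1}+p\sqrt\gamma\}.$$
The kernel of $\Pi_p$ is given by the Christoffel–Darboux formula
$$K_p(x,y)=\sum_{k<p}L_k(x)L_k(y)=\frac p{\sqrt{4p^2-1}}\,\frac{L_p(x)L_{p-1}(y)-L_{p-1}(x)L_p(y)}{x-y}. \tag{4.1}$$

**Lemma 4.1.** *There are $c,C,\lambda_0,\delta_0>0$ such that the following holds for $p\ge4$.*

*(a) There is $\beta$ with values in $[a,b]$ such that $\|\beta\|^2\le2-c/p$ and $\eta_\beta=\eta$.*

*(b) If $\lambda_0/p\le\delta\le\delta_0$, there is $\beta$ with values in $[a,b]$ such that $\|\beta\|^2\le2-c\delta$ and $\|\eta_\beta-\eta\|^2\le C\delta^3p^{-2}$.*

*Proof.* (a) We have $|K_{p+1}(x,0)|\le Cp$. For $|x|\le\frac12$ this follows from (3.2), and otherwise from (4.1) and $|P_k|\le1$. Take $\beta=1-\varepsilon p^{-1}K_{p+1}(\cdot,0)$ with small $\varepsilon>0$.

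The reproducing property gives $\int K_{p+1}(x,0)\,xv'(x)\,dx=0$ whenever $\deg v\le p$, so $\eta_\beta=\eta$. It also gives
$$\|\beta\|^2=2-2\varepsilon/p+\varepsilon^2p^{-2}K_{p+1}(0,0)\le2-\varepsilon/p .$$

(b) We localize the construction of Theorem 3.5 at the scale $\delta$.

*Step 1.* Let $|s|,|t|\le1$, $x=\sin s$ and $y=\sin t$. By (3.2), the numerator of the last fraction in (4.1), multiplied by $\sqrt{\cos s\cos t}$, equals
$$\frac2\pi\Big(\sin(p(s-t))\cos\frac{s+t}2-(-1)^p\cos(p(s+t))\sin\frac{s-t}2\Big)+O(p^{-1}).$$
We divide by $x-y=2\cos\frac{s+t}2\sin\frac{s-t}2$. Since also $|K_p|\le Cp$ in this range,
$$\sqrt{\cos s\cos t}\;K_p(\sin s,\sin t)=\frac{\sin(p(s-t))}{\pi(s-t)}+O\Big(1+\min\Big\{p,\frac1{p|s-t|}\Big\}\Big). \tag{4.2}$$
The integral of the remainder over $|t|\le\delta$ is $O(\delta+p^{-1}\log p)$.

*Step 2.* For $F\in C_0^\infty((0,1);\mathbb C)$, let $F_-$ now be the negative frequency part on the real line, and let the tilde denote the Hilbert transform. Then (3.3) holds without $u_0$. Choose $v$ with $\tilde v(0)=-\frac1\pi\int v(\tau)\tau^{-1}d\tau=-4$, and then choose $u$ as in Lemma 3.4. This gives an $F$, fixed from now on, with
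$$\mathcal Q_0:=\int_0^1\big(|F|^2+2\operatorname{Re}(F\overline{F_-})\big)\tau^{-2}\,d\tau<0 .$$

Define $g=\Gamma'$, where $\Gamma(\sin s)=\delta p^{-1}\operatorname{Im}(e^{ips}F(s/\delta))$. Write $\lambda=p\delta$ and $x=\sin(\delta\tau)$, and consider the limit $\delta\to0$, $\lambda\to\infty$. We have
$$\delta^{-1}\sqrt{\cos\delta\tau}\;g(x)=\operatorname{Re}(e^{i\lambda\tau}F_{\delta,\lambda}(\tau)),\qquad F_{\delta,\lambda}=(\cos\delta\tau)^{-1/2}(F-iF'/\lambda).$$
The Fourier transform of $F_{\delta,\lambda}$ converges in $L^1$ to that of $F$. In the variable $\tau$, the sine kernel in (4.2) restricts frequencies to $[-\lambda,\lambda]$, and hence those of $F_{\delta,\lambda}$ to $[-2\lambda,0]$. Therefore, uniformly for $|\tau|\le1$,
$$\delta^{-1}g=\operatorname{Re}(e^{i\lambda\tau}F)+o(1),\qquad\delta^{-1}\Pi_pg=\operatorname{Re}(e^{i\lambda\tau}F_-)+o(1). \tag{4.3}$$

*Step 3.* By (4.3), $g/x$ and $\Pi_pg/x$ remain bounded on the support of $g$. Put $\beta=1+\varepsilon g/(x-\varepsilon\Pi_pg)$ there and $\beta=1$ elsewhere. For small $\varepsilon$ we have $a\le\beta\le b$, and on the support of $g$
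$$\beta^2-1=2\varepsilon g/x+\varepsilon^2(g^2+2g\,\Pi_pg)/x^2+O(\varepsilon^3).$$
By (4.3) and the Riemann–Lebesgue lemma,
$$\limsup\delta^{-1}(\|\beta\|^2-2)\le\tfrac12\varepsilon^2\mathcal Q_0+C\varepsilon^3 .$$
Fixing $\varepsilon$ small, and then $\delta_0$ and $\lambda_0$, proves the bound for $\|\beta\|$.

*Step 4.* We have $\beta(x-\varepsilon\Pi_pg)=x+\varepsilon(g-\Pi_pg)$, and $\Pi_pg$ has mean zero. Hence $\eta_\beta=\eta+2\varepsilon\Gamma_p$, where $\Gamma_p=\int_{-1}^x\Pi_pg$. For $\Psi\in H^1(-1,1)$, (3.1) gives
$$|(\Gamma-\Gamma_p,\Psi')|=|(g,\Psi-\Pi_p\Psi)|\le p^{-1}\|g\|\|\Psi'\| .$$
Thus $\|\Gamma_p\|\le\|\Gamma\|+p^{-1}\|g\|\le C\delta^{3/2}/p$. ∎

**Theorem 4.2.** *For the data of this section and all $n\ge1$, $p\ge4$ and $\gamma>0$, every solution $A$ of $(P_{1,p})$ satisfies*
$$\int_\Omega\operatorname{trace}(I-A)\,dx\ge c\rho. \tag{4.4}$$
*Solutions for parameters $p_k\ge4$, $\gamma_k>0$ converge to $I$ in $L^2$ if and only if $p_k\to\infty$ and $\gamma_kp_k^2\to0$. The same is true for weak convergence.*

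*Proof.* The left-hand side of (4.4) is at least $d/2$, where $d=\|I\|^2-\|A\|^2$. Lemmas 3.3 and 4.1(a) give $d\ge c/p$.

Let $\delta=\kappa\min\{1,p\sqrt\gamma\}$ with a small constant $\kappa\le\delta_0$. If $\delta\ge\lambda_0/p$, then Lemmas 3.3 and 4.1(b) give
$$d\ge c\delta-C\delta^3/(\gamma p^2)\ge(c-C\kappa^2)\delta\ge c\delta/2 .$$
Otherwise $d\ge c/p\ge c\delta/\lambda_0$. This proves (4.4), and with it the necessity of the two conditions. Their sufficiency follows from Theorem 3.8 and Lemma 2.1. ∎

In one dimension the bound (4.4) is sharp, and it leads to (1.2).

**Theorem 4.3.** *For the data of this section with $n=1$, and all $p\ge4$ and $\gamma>0$, every solution $A$ of $(P_{1,p})$ satisfies*
$$c\rho\le\|A-1\|^2\le2\int_{-1}^1(1-A)\,dx\le C\rho .$$

*Proof.* Put $e=\eta_A-\eta$, $E=\|A-1\|$ and $m=\int(1-A)$. The inequality $J_{1,p}(A)\le J_{1,p}(1)$ reads
$$\|e\|^2+\gamma E^2\le2\gamma m. \tag{4.5}$$
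Thus $E^2\le2m$, while $m\ge c\rho$ by (4.4). All assertions therefore follow once we show that
$$m\le C\sqrt\rho\,E. \tag{4.6}$$

Let $\ell\le p/2$ be an odd positive integer. Define the even polynomial $k$ of degree $\ell-1$ by $k(\sin s)=\sin(\ell s)/(\ell\sin s)$. Then $k(0)=1$ and $|k|\le\min\{1,(\ell|x|)^{-1}\}$. We also have $|k'|\le C\ell$, by Bernstein's inequality for $|x|\le\frac12$ and by Markov's inequality applied to $xk$ otherwise.

The odd polynomial $\psi=(1-k)(1-x^{\ell+1})/x$ has degree less than $p$. It satisfies
$$\|1-x\psi\|\le C\ell^{-1/2},\qquad|\psi|\le C\ell\sqrt{1-x^2},\qquad\|\psi'\|\le C\ell^{3/2}.$$
The first two bounds follow from the estimates for $k$ and from $1-x^{\ell+1}\le\min\{1,\ell(1-x^2)\}$. For the third, use (3.1) and $\|\psi\|\le C\ell^{1/2}$ on $|x|\le\frac12$, and $|\psi'|\le C\ell$ elsewhere.

Since $\psi$ has mean zero, it is the derivative of a test function. The Galerkin equation gives $-2((1-A)x,\psi)=(Ae',\psi)$. Therefore
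$$m=(1-A,1-x\psi)+\tfrac12(e,\psi')+\tfrac12((1-A)e',\psi).$$
By (3.1) we have $\|\sqrt{1-x^2}\,e'\|\le2p\|e\|$. Together with (4.5) this yields
$$m\le C\big(\ell^{-1/2}E+(\ell^3\gamma m)^{1/2}+\ell p\sqrt\gamma\,m\big). \tag{4.7}$$

Let $\kappa\le\frac12$ be a small constant. If $\rho>\kappa$, then (4.6) follows from $m\le\sqrt2E$. Otherwise $\rho=p^{-1}+p\sqrt\gamma$, and so $\gamma\le\rho^4$. Let $\ell$ be the largest odd integer not exceeding $\kappa/\rho$. Then
$$\frac\kappa{3\rho}\le\ell\le\frac p2,\qquad\ell p\sqrt\gamma\le\kappa,\qquad\ell^3\gamma\le\kappa^3\rho\le C\kappa^3m .$$
For small $\kappa$ the last two terms in (4.7) can be absorbed into the left-hand side, which proves (4.6). ∎

The failure persists if the coefficient is discretized too, as in the spectral element method. Let $x_0,\dots,x_p$ now denote the Gauss–Lobatto nodes, with weights $w_j=2/(p(p+1)P_p(x_j)^2)$, and let $\langle u,v\rangle=\sum_jw_ju(x_j)v(x_j)$. This rule is exact up to degree $2p-1$ [2, Chapter 2]. Its nodes interlace with the zeros of $P_p$, so their limiting distribution is $d\nu=dx/(\pi\sqrt{1-x^2})$.

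**Proposition 4.4.** *For the data of this section with $n=1$, replace all integrals in the Galerkin equation and in $J_{1,p}$ by this rule, so that $A$ enters only through its nodal values in $[a,b]$. There is $c>0$ such that for every $\gamma>0$ the minimizers $A_p$ satisfy $\liminf_{p\to\infty}\langle A_p-1,A_p-1\rangle\ge c$.*

*Proof.* Let $Z=\sqrt{p/2}\,P_p$. Then $w_jZ(x_j)^2=1/(p+1)$, and the nodal functions orthogonal to $Z$ are exactly the polynomials of degree less than $p$. By polynomial approximation, $\langle\psi,Z\rangle\to0$ for continuous $\psi$.

Take a real $F\in C_0^\infty(0,1)$ and let $m_p$ be the average of the values $F(x_j)$. Then $(F-m_p)Z$ agrees at the nodes with a polynomial $r$ of degree less than $p$. These polynomials are bounded in $L^2$ and converge weakly to zero. By (3.2) their nodal values, and those of $Z$, are uniformly bounded on the support of $F$.

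At the nodes in this support put $\beta=1+\varepsilon FZ/(x-\varepsilon r)$, and put $\beta=1$ at the others. This is admissible for small $\varepsilon$, and $\beta(x-\varepsilon r)=x+\varepsilon m_pZ$ at all nodes. The mean of $r$ tends to zero, so by coercivity the discrete state $y$ for $\beta$ satisfies $\|y'+2(x-\varepsilon r)\|\to0$. Hence $y\to\eta$ uniformly.

Expanding $\beta^2$ as before, we obtain
$$\limsup_{p\to\infty}\langle\beta,\beta\rangle\le2+\varepsilon^2\int\frac{3F^2-2F\int F\,d\nu}{x^2}\,d\nu+C\varepsilon^3 .$$
Choose $F=v+u$, where $0\le v\in C_0^\infty(\frac12,1)$ has $\int v\,d\nu=2$, and $u\in C_0^\infty(0,\frac12)$ has $0\le u\le1$. The integral is then at most $C-\int ux^{-2}d\nu$, which is negative for suitable $u$. For small $\varepsilon$, comparison with $\beta$ gives $\limsup\langle A_p,A_p\rangle\le2-c$. Since $\langle1,1\rangle=2$, the claim follows. ∎
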